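\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newcommand{\load}{\mathit{load}}

\title{A Short Proof of the Approximation Ratios for Coflow Scheduling in Identical Parallel Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coflow is a group of data transfers that ends when its last transfer ends. This paper studies offline, preemptive scheduling of coflows on $m$ identical network cores to minimize the total weighted completion time. For divisible coflows, Chen gave approximation ratios of $6-\frac{2}{m}$ with release times and $5-\frac{2}{m}$ without them. For indivisible coflows he gave $4m+1$ and $4m$. The known proofs either solve a linear program of exponential size or construct a solution to its dual. We prove the divisible ratios for all $m\geq 2$ and the indivisible ratios for all $m\geq 1$ by a short, self-contained counting argument. All four follow from one inequality about one greedy order, which does not depend on the release times or on $m$. The argument also lowers $6-\frac{2}{m}$ to $5$. For divisible coflows and $m=1$ it gives $5$ and $4$, and an example shows that Chen's original algorithm does no better in that case.
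\end{abstract}

\section{Introduction}\label{sec:intro}
A data-parallel application often cannot begin its next stage until a whole group of transfers has arrived. Such a group is called a coflow~\cite{CS12}. Most of the theory treats the data center as one non-blocking switch, but a large data center may run several switches, or network cores, side by side~\cite{Weaver}. A scheduler must then choose both a core and transmission times for every flow. The flows of a \emph{divisible} coflow may use different cores, although each flow stays on one core. The flows of an \emph{indivisible} coflow must share a core. In both cases the objective is the total weighted completion time.

\subsection{Related Work}
For one switch, Qiu \textit{et al.}~\cite{QSZ} obtained the first constant ratio. Shafiee and Ghaderi~\cite{SG} and Ahmadi \textit{et al.}~\cite{AKPY} reached $5$ with release times and $4$ without. Rohwedder and Schnaars~\cite{RS} and Cherniavskii \textit{et al.}~\cite{CFK} improved these ratios by iterated rounding, the latter to $3.17$ and $2.77$ in the unit-transfer model.

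For $m$ identical cores, Chen~\cite{Chen22} obtained the four ratios quoted in the abstract. He orders the flows or coflows by an optimal solution of a linear program with exponentially many constraints, and then applies list scheduling. He later derived the same ratios by a primal-dual algorithm~\cite{Chen23}, which compares release times with port loads at every step. These two papers are the closest to the present one. The preprints~\cite{Chen23b,Chen24} state ratios of $3+\epsilon$ and $2+\epsilon$ for related models by rounding interval-indexed linear programs. We do not use those results.

The individual tools below are known, and we prove all that we need about them. The ordering rule and the substance of Lemma~\ref{lem:order} are due to Mastrolilli \textit{et al.}~\cite{MQSSU}, who studied concurrent open shops without release times. The rule was applied to coflows in~\cite{AKPY,Sincronia}, and it is the rule of~\cite{Chen23} when all release times are zero. We analyze it by splitting the weights, as in the local-ratio method~\cite{BE}. Lemma~\ref{lem:cap} is a weak form of a classical scheduling inequality~\cite{Q93,HSSW}. The choice of a core comes from~\cite{Chen22} and the transmission rule from~\cite{SG}. Charging a flow only for its own release time is familiar from greedy scheduling on one switch; see, for example,~\cite{RS}.

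\subsection{Our Contributions}
This paper gives a simpler proof of Chen's ratios. Specifically, it shows that deterministic polynomial-time algorithms achieve the following ratios.
\begin{itemize}
\item For divisible coflows and $m\geq 2$: $5\leq 6-\frac{2}{m}$ with arbitrary release times, and $5-\frac{2}{m}$ with zero release times.
\item For indivisible coflows and $m\geq 1$: $4m+1$ with arbitrary release times, and $4m$ with zero release times.
\end{itemize}
Both earlier proofs bound the completion time of a flow using the \emph{largest} release time among its predecessors, so their orders must keep that quantity small. Under preemption, however, a predecessor delays a flow only while it is being transmitted. The order may therefore ignore release times altogether. What is then needed from the order is a single inequality, which follows by exchanging two sums. No linear program, dual program or threshold parameter remains.

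Our algorithms keep Chen's list scheduling and replace his order. Section~\ref{sec:results} recovers the same bounds for his order. It also shows that the condition $m\geq 2$, which is implicit in~\cite{Chen22}, is necessary for the divisible theorems stated there.

\subsection{Organization}
Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:div} and~\ref{sec:indiv} treat divisible and indivisible coflows, and together contain the entire proof. Section~\ref{sec:results} compares it with the earlier proofs, and Section~\ref{sec:concl} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
There are $N$ input ports and $N$ output ports, and each of the $m$ cores has its own copy of every port. The letter $p$ denotes a port of either kind. The set $\mathcal{K}$ consists of $n$ coflows. Coflow $k$ has a weight $w_k>0$, a release time $r_k\geq 0$ and a nonempty set of flows. A flow $f=(i,j,k)$ carries $d_f>0$ units of data from input $i$ to output $j$. Sizes are integers, and the other data are rational.

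A schedule puts each flow on one core and transmits it there at rate $1$, with preemption allowed, no earlier than its release time. On each core, a port serves at most one flow at a time. A coflow completes when all of its flows have completed. Table~\ref{tab:notation} lists the remaining notation.

\begin{table}[ht]
\caption{Notation and Terminology}\label{tab:notation}
\vspace{2mm}
\centering
\begin{tabular}{||c|p{4.4in}||}
\hline
$L_{pk}$ & The total size of the flows of coflow $k$ at port $p$.\\ \hline
$B_k$ & The bottleneck load $\max_p\sum_{l\leq k}L_{pl}$ of the first $k$ coflows, once the coflows are numbered.\\ \hline
$\tilde{C}_f,\ \tilde{C}_k$ & The completion times of flow $f$ and coflow $k$ under the algorithm.\\ \hline
$C^*_k$ & The completion time of coflow $k$ in an arbitrary fixed feasible schedule, for example an optimal one.\\ \hline
\end{tabular}
\end{table}

We use only two properties of the comparison schedule, and both hold in either model. First, at most $mt$ units of data cross a given port by time $t$, counting all cores. Second,
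\begin{equation}\label{eq:own}
r_k+d_f\leq C^*_k\qquad\text{for every flow $f$ of coflow $k$.}
\end{equation}

\section{Approximation Algorithm for Divisible Coflow Scheduling}\label{sec:div}
We begin with the lower bound that the capacity of a port imposes.

\begin{lem}\label{lem:cap}
For every port $p$ and every $S\subseteq\mathcal{K}$,
\[
\Bigl(\sum_{k\in S}L_{pk}\Bigr)^2\leq 2m\sum_{k\in S}L_{pk}C^*_k .
\]
\end{lem}
\begin{proof}
All coflows $l$ with $C^*_l\leq C^*_k$ have crossed port $p$ by time $C^*_k$, so their loads $L_{pl}$ add up to at most $mC^*_k$. Since any two coflows satisfy $C^*_l\leq C^*_k$ or $C^*_k\leq C^*_l$,
\[
\Bigl(\sum_{k\in S}L_{pk}\Bigr)^2\leq 2\sum_{k\in S}L_{pk}\sum_{l\in S:\,C^*_l\leq C^*_k}L_{pl}\leq 2m\sum_{k\in S}L_{pk}C^*_k.\qedhere
\]
\end{proof}

Algorithm~\ref{alg:order} orders the coflows from last to first. It finds the busiest port and lowers the remaining weights in proportion to the loads at that port, until one of them reaches zero. That coflow takes the last free position. We then number the coflows by position, list the flows of coflow $1$, those of coflow $2$, and so on, and give this list to Algorithm~\ref{alg:list}. Ties are broken arbitrarily throughout.

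\begin{algorithm}[ht]
\caption{bottleneck-ordering}\label{alg:order}
\begin{algorithmic}[1]
\STATE $S=\mathcal{K}$, and $u_k=w_k$ for all $k$
\FOR{$t=n,n-1,\ldots,1$}
\STATE let $p_t$ be a port $p$ that maximizes $\sum_{k\in S}L_{pk}$
\STATE $\lambda_t=\min\{u_k/L_{p_tk} : k\in S,\ L_{p_tk}>0\}$
\STATE $u_k=u_k-\lambda_tL_{p_tk}$ for all $k\in S$
\STATE remove from $S$ one coflow with $u_k=0$ and give it position $t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{list-scheduling}\label{alg:list}
\begin{algorithmic}[1]
\STATE $\load(p,h)=0$ for every port $p$ and core $h$
\FOR{every flow $f=(i,j,k)$ in list order}
\STATE choose a core $h$ that minimizes $\load(i,h)+\load(j,h)$\label{line:core}
\STATE from time $r_k$ until $f$ completes, transmit $f$ on $h$ whenever no earlier flow of the list uses port $i$ or port $j$ of $h$
\STATE add $d_f$ to $\load(i,h)$ and to $\load(j,h)$
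\ENDFOR
\end{algorithmic}
\end{algorithm}

The schedule is feasible by construction, and both algorithms run in polynomial time. Given the loads, Algorithm~\ref{alg:order} uses $O(n(n+N))$ arithmetic operations, and each round multiplies the common denominator of the $u_k$ by one integer load. In Algorithm~\ref{alg:list}, by induction along the list, transmissions start and stop only at release times and flow completion times.

\subsection{Analysis}
The first lemma is all that we need from the order, and the second is all that we need from list scheduling.

\begin{lem}\label{lem:order}
If the coflows are numbered by Algorithm~\ref{alg:order}, then
\[
\sum_k w_kB_k\leq 2m\sum_k w_kC^*_k .
\]
\end{lem}
\begin{proof}
The choice of $\lambda_t$ keeps every $u_k$ nonnegative, so $\lambda_t\geq 0$. Round $t$ starts with $S=\{1,\ldots,t\}$, and $u_k$ falls from $w_k$ to $0$ during rounds $n,\ldots,k$. Hence
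\[
B_t=\sum_{k\leq t}L_{p_tk}\qquad\text{and}\qquad w_k=\sum_{t\geq k}\lambda_tL_{p_tk}.
\]
Using $B_k\leq B_t$ for $k\leq t$, and then Lemma~\ref{lem:cap}, we obtain
\[
\sum_k w_kB_k=\sum_t\lambda_t\sum_{k\leq t}L_{p_tk}B_k
\leq\sum_t\lambda_tB_t^2
\leq 2m\sum_t\lambda_t\sum_{k\leq t}L_{p_tk}C^*_k
=2m\sum_k w_kC^*_k.\qedhere
\]
\end{proof}

\begin{lem}\label{lem:list}
Run Algorithm~\ref{alg:list} on any list, and fix a flow $f=(i,j,k)$. Let $A_p$ be the total size of the flows at port $p$ in the list, up to and including $f$. Then
\[
\tilde{C}_f\leq r_k+\Bigl(1-\frac{2}{m}\Bigr)d_f+\frac{A_i+A_j}{m}.
\]
\end{lem}
\begin{proof}
Consider the loads just before $f$ is placed on its core $h$. At every moment between $r_k$ and $\tilde{C}_f$, either $f$ is transmitted or an earlier flow uses port $i$ or port $j$ of $h$. Therefore
\begin{equation}\label{eq:wait}
\tilde{C}_f\leq r_k+d_f+\load(i,h)+\load(j,h).
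\end{equation}
Summed over all cores, the last two terms give $A_i+A_j-2d_f$. On the chosen core they are at most a $1/m$ share of this total.
\end{proof}

\begin{thm}\label{thm:div}
For divisible coflows with arbitrary release times, Algorithms~\ref{alg:order} and~\ref{alg:list} achieve the ratio $5$. This is at most $6-\frac{2}{m}$ when $m\geq 2$.
\end{thm}
\begin{proof}
Apply Lemma~\ref{lem:list} to the flow $f$ of coflow $k$ that completes last. Since $A_i,A_j\leq B_k$,
\begin{equation}\label{eq:main}
\tilde{C}_k\leq r_k+\Bigl(1-\frac{2}{m}\Bigr)d_f+\frac{2}{m}B_k .
\end{equation}
By \eqref{eq:own}, the first two terms add up to at most $C^*_k$. Multiply by $w_k$ and sum over $k$. By Lemma~\ref{lem:order}, the last term contributes at most $4\sum_kw_kC^*_k$.
\end{proof}

\begin{thm}\label{thm:div0}
For divisible coflows with zero release times and $m\geq 2$, the same algorithms achieve the ratio $5-\frac{2}{m}$.
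\end{thm}
\begin{proof}
Now $r_k=0$ and $1-\frac{2}{m}\geq 0$, so the first two terms of \eqref{eq:main} add up to at most $(1-\frac{2}{m})C^*_k$. Sum as before.
\end{proof}

\section{Approximation Algorithm for Indivisible Coflow Scheduling}\label{sec:indiv}
Keep the order and the list of Section~\ref{sec:div}. Assign each coflow to a core by any polynomial-time rule, for instance all to the first core. In line~\ref{line:core} of Algorithm~\ref{alg:list}, let $h$ be the core assigned to coflow $k$.

\subsection{Analysis}
\begin{thm}\label{thm:indiv}
For indivisible coflows and every $m\geq 1$, this algorithm achieves the ratio $4m+1$ with arbitrary release times and the ratio $4m$ with zero release times.
\end{thm}
\begin{proof}
Inequality \eqref{eq:wait} holds however $h$ is chosen, and each of its two loads is at most $B_k-d_f$. Thus
\begin{equation}\label{eq:indiv}
\tilde{C}_k\leq r_k+2B_k .
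\end{equation}
Lemma~\ref{lem:order} gives $\sum_kw_k\tilde{C}_k\leq\sum_kw_kr_k+4m\sum_kw_kC^*_k$. Finally, $r_k\leq C^*_k$ in general, and $r_k=0$ in the second case.
\end{proof}

\section{Results and Discussion}\label{sec:results}
The proof is now complete, and nothing in this section is needed for it. Table~\ref{tab:compare} compares it with the two earlier proofs.

\begin{table}[ht]
\caption{Three proofs of the approximation ratios}\label{tab:compare}
\vspace{2mm}
\centering
\small
\begin{tabular}{||p{1.35in}|p{1.45in}|p{1.55in}|p{1.1in}||}
\hline
 & Chen~\cite{Chen22} & Chen~\cite{Chen23} & This paper\\ \hline
Source of the order & Optimum of an exponential-size LP & Primal-dual rule with a tuned threshold & Algorithm~\ref{alg:order}\\ \hline
Lower bound & LP relaxation & Feasible dual solution & Lemma~\ref{lem:cap}, \eqref{eq:own}\\ \hline
LP solver needed & Yes & No & No\\ \hline
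Order depends on release times and $m$ & Yes & Yes & No\\ \hline
The two models & Two linear programs & Treated separately & One order\\ \hline
Divisible ratio with release times, $m\geq 2$ & $6-\frac{2}{m}$ & $6-\frac{2}{m}$ & $5$\\ \hline
\end{tabular}
\end{table}

\paragraph{The original order.}
The same bounds hold for the algorithms of~\cite{Chen22} themselves. For divisible coflows, Chen minimizes $\sum_kw_kx_k$ subject to $x_k\geq x_f\geq r_k+d_f$ for each flow $f$ of coflow $k$, and
\begin{equation}\label{eq:lp}
2m\sum_{f\in S}d_fx_f\geq\Bigl(\sum_{f\in S}d_f\Bigr)^2+\sum_{f\in S}d_f^2
\end{equation}
for each set $S$ of flows at a common port. His schedule is that of Algorithm~\ref{alg:list} with the flows listed by nondecreasing $x_f$, ties broken arbitrarily.

The count in Lemma~\ref{lem:cap}, applied to flows and keeping the diagonal terms, shows that the completion times of every schedule satisfy \eqref{eq:lp}. So the optimal value of the program is a lower bound. As in~\cite{Chen22}, applying \eqref{eq:lp} to the flows counted in $A_p$ gives $A_p\leq 2mx_f$. Lemma~\ref{lem:list} then yields $\tilde{C}_f\leq r_k+(1-\frac{2}{m})d_f+4x_f$. This is at most $5x_k$, and at most $(5-\frac{2}{m})x_k$ if $r_k=0$ and $m\geq 2$.

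His program for indivisible coflows has the constraints $x_k\geq r_k+L_{pk}$, together with \eqref{eq:lp} written for coflows and their loads $L_{pk}$. The same steps give $B_k\leq 2mx_k$, and \eqref{eq:indiv} yields $4m+1$ and $4m$.

\paragraph{A single core.}
For $m=1$ the two models coincide, and Theorem~\ref{thm:indiv} gives the ratios $5$ and $4$. The formulas $6-\frac{2}{m}$ and $5-\frac{2}{m}$ would give $4$ and $3$, which we do not claim. Their derivation in~\cite{Chen22} multiplies $d_f\leq x_f$ by $1-\frac{2}{m}$, which is negative here. The following example shows that they fail for the algorithm of that paper.

Let $s\geq 2$ be even and put $T=(s+2)/2$. Call a port \emph{private} if only one flow uses it. There are two coflows, both released at time zero.
\begin{itemize}
\item Coflow $a$ has weight $1$. It has $s-1$ unit flows from each of the inputs $0,1,\ldots,s$ to private outputs, and one unit flow from each of the inputs $1,\ldots,s$ to output $0$.
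\item Coflow $b$ has weight $W\geq 1$. It has a unit flow $g$ from input $0$ to output $0$, and a flow of size $T$ between two private ports.
\end{itemize}
No port has more than $s+1$ unit flows, so setting every variable to $T$ is feasible. It is also optimal. Indeed, $x_b\geq T$, and \eqref{eq:lp} at output $0$ gives $sx_a+x_b\geq(s+1)T$, whence $x_a+Wx_b\geq(1+W)T$.

All flows are tied, so the list may begin with the flows to private outputs and end with $g$. Then the inputs $0,\ldots,s$ are busy during $[0,s-1]$, output $0$ is busy during $[s-1,2s-1]$, and $b$ completes at time $2s$. Serving $b$ first instead completes $b$ at time $T$ and $a$ by time $T+2s$. As $W\to\infty$, the ratio tends to $2s/T$, which tends to $4$ as $s\to\infty$.

For release times, delete the flow of size $T$ and release both coflows at time $T-1$. The same solution is feasible, and it is optimal because every variable must be at least $T$. Now $b$ completes at time $T-1+2s$ instead of $T$, and the ratio tends to $5$.

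\section{Concluding Remarks}\label{sec:concl}
Because preemptive list scheduling makes a flow pay only for its own release time, one greedy order serves for divisible and indivisible coflows, with or without release times. The single inequality $\sum_kw_kB_k\leq 2m\sum_kw_kC^*_k$ gives the ratios $5$ and $5-\frac{2}{m}$ for divisible coflows on $m\geq 2$ cores, and $4m+1$ and $4m$ for indivisible coflows on any number of cores. The last two bounds hold even if only one core is used, so any improvement that comes from balancing whole coflows across the cores will need a further idea.

\begin{thebibliography}{99}
\small
\bibitem{Sincronia} S. Agarwal, S. Rajakrishnan, A. Narayan, R. Agarwal, D. Shmoys, and A. Vahdat, ``Sincronia: Near-optimal network design for coflows,'' in \emph{Proc. ACM SIGCOMM}, 2018, pp. 16--29.

\bibitem{AKPY} S. Ahmadi, S. Khuller, M. Purohit, and S. Yang, ``On scheduling coflows,'' \emph{Algorithmica}, vol. 82, no. 12, pp. 3604--3629, 2020.

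\bibitem{BE} R. Bar-Yehuda and S. Even, ``A local-ratio theorem for approximating the weighted vertex cover problem,'' \emph{Annals of Discrete Mathematics}, vol. 25, pp. 27--45, 1985.

\bibitem{Chen22} C.-Y. Chen, ``Scheduling coflows for minimizing the total weighted completion time in identical parallel networks,'' arXiv:2204.02651, 2022.

\bibitem{Chen23} C.-Y. Chen, ``Efficient approximation algorithms for scheduling coflows with total weighted completion time in identical parallel networks,'' arXiv:2306.02293, 2023.

\bibitem{Chen23b} C.-Y. Chen, ``Improved approximation algorithms for minimizing the total weighted completion time of coflows,'' arXiv:2311.11296.

\bibitem{Chen24} C.-Y. Chen, ``Improved approximation coflows scheduling algorithms for minimizing the total weighted completion time and makespan in heterogeneous parallel networks,'' arXiv:2312.16413.

\bibitem{CFK} M. Cherniavskii, A. Fedorovich, M. Koshelev, A. Kupavskii, S. Moiseev, F. Ozhegov, and A. Shekhovtsov, ``Improved approximations for coflow scheduling via iterated rounding and stable matchings,'' arXiv:2610.16068, 2026.

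\bibitem{CS12} M. Chowdhury and I. Stoica, ``Coflow: A networking abstraction for cluster applications,'' in \emph{Proc. ACM HotNets}, 2012, pp. 31--36.

\bibitem{HSSW} L. A. Hall, A. S. Schulz, D. B. Shmoys, and J. Wein, ``Scheduling to minimize average completion time: Off-line and on-line approximation algorithms,'' \emph{Mathematics of Operations Research}, vol. 22, no. 3, pp. 513--544, 1997.

\bibitem{Weaver} X. S. Huang, Y. Xia, and T. S. E. Ng, ``Weaver: Efficient coflow scheduling in heterogeneous parallel networks,'' in \emph{Proc. IEEE IPDPS}, 2020, pp. 1071--1081.

\bibitem{MQSSU} M. Mastrolilli, M. Queyranne, A. S. Schulz, O. Svensson, and N. A. Uhan, ``Minimizing the sum of weighted completion times in a concurrent open shop,'' \emph{Operations Research Letters}, vol. 38, no. 5, pp. 390--395, 2010.

\bibitem{QSZ} Z. Qiu, C. Stein, and Y. Zhong, ``Minimizing the total weighted completion time of coflows in datacenter networks,'' in \emph{Proc. ACM SPAA}, 2015, pp. 294--303.

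\bibitem{Q93} M. Queyranne, ``Structure of a simple scheduling polyhedron,'' \emph{Mathematical Programming}, vol. 58, pp. 263--285, 1993.

\bibitem{RS} L. Rohwedder and L. Schnaars, ``3.415-approximation for coflow scheduling via iterated rounding,'' in \emph{Proc. ICALP}, LIPIcs vol. 334, article 128, 2025.

\bibitem{SG} M. Shafiee and J. Ghaderi, ``An improved bound for minimizing the total weighted completion time of coflows in datacenters,'' \emph{IEEE/ACM Transactions on Networking}, vol. 26, no. 4, pp. 1674--1687, 2018.
\end{thebibliography}

\end{document}
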